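# Latch or forget: what the echo state property for all inputs costs in memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Echo state network; Diagonally Schur stable; Bifurcation; Noise; Memory lifetime

## Abstract

The standard criteria for the echo state property (ESP) inspect only the reservoir matrix, and therefore guarantee the property for all inputs. We determine how much memory any such guarantee leaves in a network of $N$ tanh neurons, each receiving independent Gaussian noise of standard deviation $0<\sigma\le1$ inside its activation. If the matrix has the ESP for all inputs, the network forgets its past in $O(N/\sigma)$ steps, whatever the weights and the readout. Otherwise some periodic input, which may address every neuron, makes the network bistable. It then holds a bit for $\exp(c/\sigma^2)$ steps when $\sigma$ is small, with $c>0$ depending on the matrix. The order $N/\sigma$ is attained by diagonally Schur stable matrices under suitable inputs. At fixed noise, the singular value criterion allows only $O(\log N)$ steps, whereas networks with the ESP for a binary input can remember for $2^{N/3}$ steps. We also prove a polynomial bound for leaky integrator networks that are nonexpansive in some norm and have noise added to the state.

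## 1. Introduction

An echo state network (ESN) processes a signal by feeding it into a fixed recurrent network, the reservoir, and training a readout of the reservoir state (Jaeger, 2001). The reservoir must meet two opposing demands. It has to forget its initial state, which is the *echo state property* (ESP), and it has to remember the input for as long as the task requires.

The first demand is usually secured by a condition on the reservoir matrix $W$. Jaeger (2001) required its largest singular value to be below one. Buehner and Young (2006) weakened this condition, and Yildiz, Jaeger, and Kiebel (2012) identified the weaker condition as diagonal Schur stability. They also showed that a network with spectral radius below one can be multistable. They further argued that cautious scaling wastes the capacity of a reservoir, and that the ESP should be judged relative to the actual input. This view was developed by Manjunath and Jaeger (2013), Ceni, Ashwin, Livi, and Postlethwaite (2020), and Ashwin and Ceni (2023).

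This leaves a basic question. What is lost by guaranteeing the ESP without reference to the input, and could a better criterion on $W$ avoid the loss?

Known memory bounds do not answer it. The capacity bound of Jaeger (2002) concerns linear readouts and independent inputs. Ganguli, Huh, and Sompolinsky (2008) bound the Fisher memory of linear networks. They and Toyoizumi (2012) also construct noisy nonlinear feedforward networks, with lifetimes of order $\sqrt N$ and $N/\log N$ respectively. Results for contracting networks (Miller & Hardt, 2019; Song, 2026) depend on a contraction margin, which the ESP does not supply. Maass and Sontag (1999) show that noisy networks forget eventually, by an argument that gives times exponential in $N$. The closest techniques are those of Feldman, Mironov, Talwar, and Thakurta (2018) and Altschuler and Talwar (2022) for noisy nonexpansive maps. Their bounds depend on how the norm compares with the noise, and this comparison can be arbitrarily poor even for diagonally Schur stable matrices.

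Here we answer the question for memory in the presence of noise. Section 2 states a dichotomy that holds for every $W$. Section 3 shows by a bifurcation argument that the unstable alternative always contains a bistable latch. Section 4 proves the main bound: the ESP for all inputs, although it specifies no rate, forces forgetting within $O(N/\sigma)$ steps. Diagonal Schur stability already attains this order, so no input-independent criterion can raise the longest attainable lifetime by more than a constant factor. Section 5 shows that the ESP for a restricted input permits exponentially longer memory. We close with a discussion.

## 2. Echo state networks with noise

We consider the standard ESN without output feedback,

$$x_k=\tanh(Wx_{k-1}+v_k+\sigma\xi_k),\qquad x_k\in X=[-1,1]^N. \tag{1}$$

The vector $v_k\in\mathbb R^N$ collects the input term $W^{in}u_k$ and any bias. The $\xi_k$ are independent standard Gaussian vectors. We write $|z|_2$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\rho$ for the spectral radius, and $|W|=(|w_{ij}|)$.

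**Definition 2.1** (*Echo state property*). Let $\sigma=0$. The network has the ESP with respect to a compact set $V\subset\mathbb R^N$ if any two solutions $(x_k)_{k\le0}$ and $(x_k')_{k\le0}$ in $X$ with the same input sequence in $V$ satisfy $x_0=x_0'$. The matrix $W$ has the *ESP for all inputs* if this holds for every compact $V$.

Any sufficient criterion that involves only $W$ implies the ESP for all inputs. One example is diagonal Schur stability, which requires $W^TPW-P$ to be negative definite for some positive diagonal $P$. A special case is $\rho(|W|)<1$ (Yildiz et al., 2012, Section 4.1).

**Definition 2.2** (*Memory lifetime*). For $\sigma>0$, let $\delta(k)$ be the supremum, over all input sequences and all $x_0,x_0'\in X$, of the total variation distance between the laws of $x_k$ and $x_k'$. The *memory lifetime* is
$$T(W,\sigma)=\min\{k:\delta(k)\le1/2\}.$$

By the Markov property, $\delta$ is nonincreasing and $\delta(k+l)\le\delta(k)\delta(l)$. Suppose that a fair bit is encoded in the input up to time $0$, and that the later input does not depend on it. After $nT(W,\sigma)$ steps, no readout recovers the bit with probability above $(1+2^{-n})/2$.

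**Theorem 2.3** (*Latch or forget*). *There is an absolute constant $C$ such that, for every $N$ and every $W\in\mathbb R^{N\times N}$, exactly one of the following holds.*

**(F)** *$W$ has the ESP for all inputs, and $T(W,\sigma)\le CN/\sigma$ for all $0<\sigma\le1$.*

**(L)** *For some periodic input in $\mathbb R^N$, the noise-free network has two distinct, locally exponentially stable periodic responses. Moreover, $T(W,\sigma)\ge\exp(c/\sigma^2)$ for some $c=c(W)>0$ and all sufficiently small $\sigma$.*

The alternatives exclude each other, since two periodic responses violate the ESP. To decide which one holds, we use the classical device of replacing the slopes of the neurons by switches.

A *gate* is a diagonal matrix with entries in $\{0,1\}$. A norm is *adapted to $W$* if $\|Wz\|\le\|z\|$ and $\|Dz\|\le\|z\|$ for all $z$ and all diagonal $D$ with entries in $[0,1]$. For such a norm we write $d_i=\|e_i\|$. Then

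$$\max_i d_i|z_i|\le\|z\|\le\sum_i d_i|z_i|. \tag{2}$$

**Lemma 2.4.** *Every $W$ satisfies one of the following.*

(a) *For every $\lambda>1$, some norm is adapted to $W/\lambda$.*

(b) *There are $n\ge2$, an index $i$ and gates $P_1,\dots,P_{n-1}$ with $|e_i^TWP_{n-1}W\cdots P_1We_i|>1$.*

**Proof.** Let $\Sigma_n$ be the set of products of $n$ matrices of the form $WP$, with $P$ a gate. The theorem of Berger and Wang (1992), valid for any finite set of matrices, states that
$$\hat\rho:=\lim_n\max_{A\in\Sigma_n}\|A\|_2^{1/n}=\limsup_n\max_{A\in\Sigma_n}\rho(A)^{1/n}.$$

If $\hat\rho\le1$, we follow Rota and Strang (1960) and put
$$\|z\|=\sup\lambda^{-n}|P_nWP_{n-1}\cdots WP_0z|_2,$$
with the supremum over $n\ge0$ and all gates. This is a finite norm. It satisfies $\|Wz\|\le\lambda\|z\|$, and $\|Pz\|\le\|z\|$ for every gate $P$. Each $D$ is a convex combination of gates, so (a) holds.

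If $\hat\rho>1$, some product $A$ has $\rho(A)>1$. Since $\limsup_m|\operatorname{tr}A^m|^{1/m}=\rho(A)$, some $A^m$ with $m\ge2$ has a diagonal entry of modulus above one, say the $i$th. The rightmost gate in $A^m$ must fix $e_i$, which gives (b). □

Theorem 3.2 below shows that (b) implies (L), and Theorem 4.2 shows that (a) implies (F). Together they prove Theorem 2.3.

## 3. Bifurcations to a latch

Condition (b) provides an expanding loop. Expansion alone does not store information, because it could lead to a single chaotic attractor. We therefore use the input to reduce the loop to one dimension and tune it to the point where expansion first appears.

### 3.1. One dimensional case

**Lemma 3.1.** *Let $G:\mathbb R\to\mathbb R$ be real analytic, with $|G'(0)|>1$ and $G'(t)\to0$ as $|t|\to\infty$. There are $a,b\in\mathbb R$ such that the second iterate of $y\mapsto G(\tanh y-b)+a$ has two distinct fixed points with derivatives in $(0,1)$.*

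**Proof.** Put $g_b(y)=G(\tanh y-b)$. Its Lipschitz constant
$$\ell(b)=\max_{|t|\le1}(1-t^2)|G'(t-b)|$$
is continuous in $b$, exceeds one at $b=0$, and tends to zero as $b\to\infty$. Let $b_*=\sup\{b:\ell(b)>1\}$, so that $\ell(b_*)=1$.

Choose $b_m\to b_*$ and $y_m$ with $|g_{b_m}'(y_m)|>1$. The $y_m$ are bounded, because $G'$ is bounded. Along a subsequence, $y_m\to y_*$ and $g_{b_m}'(y_m)$ has a constant sign $s$. Define
$$H_m(y)=sg_{b_m}(y)-y,\qquad H_*(y)=sg_{b_*}(y)-y.$$
The function $H_*$ is analytic, nonconstant and nonincreasing, hence strictly decreasing. Also $H_*'(y_*)=0$. Choose $J=[y_*-\eta,y_*+\eta]$ on which $H_*'>-1/2$. For large $m$ we have $H_m'>-1$ on $J$, and
$$H_m(y_*-\eta)>H_m(y_m)>H_m(y_*+\eta),\qquad H_m'(y_m)>0.$$

Fix such an $m$ and put $b=b_m$. Since $H_m$ has finitely many critical points in $J$, we may move $y_m$ slightly so that these inequalities persist and $H_m(y_m)$ is a regular value on $J$. Let $y_-$ and $y_+$ be the smallest and largest points of $J$ at which $H_m$ takes this value. Both are downward crossings. Hence $y_-<y_m<y_+$ and $-1<H_m'(y_\pm)<0$, which gives
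$$0<sg_b'(y_\pm)<1,\qquad g_b(y_+)-g_b(y_-)=s(y_+-y_-).$$
For a suitable $a$, the map $g_b+a$ fixes both points if $s=1$ and exchanges them if $s=-1$. □

### 3.2. Higher dimensions

**Theorem 3.2.** *Condition (b) of Lemma 2.4 implies (L).*

**Proof.** Let $\varphi_k(p)=P_k\tanh(Wp)$ and
$$G(t)=e_i^TW(\varphi_{n-1}\circ\cdots\circ\varphi_1)(te_i).$$
By (b), $|G'(0)|>1$. The derivative of $\varphi_1(te_i)$ tends to zero as $|t|\to\infty$, and the other maps have bounded derivatives. So Lemma 3.1 applies and supplies $a$, $b$ and $y_\pm$.

Put $P_0=P_n=e_ie_i^T$ and $q_k=(I-P_k)(1,\dots,1)^T$. Let $w_1=-bWe_i$, $w_n=ae_i$, and $w_k=0$ for the other $k$. We repeat periodically the input
$$v_k=Mq_k-Wq_{k-1}+w_k,\qquad k=1,\dots,n.$$
In the variables $p_k=x_k-q_k$, the noise-free network reads
$$p_k=\tanh(Wp_{k-1}+w_k+Mq_k)-q_k.$$
As $M\to\infty$, this map converges in $C^1$ on compact sets to $p\mapsto P_k\tanh(Wp+w_k)$.

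The limiting period map has its range in $\mathbb Re_i$ and sends $te_i$ to $\tanh(G(t-b)+a)e_i$. Its square therefore fixes the two points $\tanh(y_\pm)e_i$, with Jacobians of spectral radius below one. Such fixed points persist under small $C^1$ perturbations. For a large finite $M$ we obtain the two stable responses.

Choose disjoint compact neighborhoods of the two fixed points, each mapped into its own interior by the $2n$-step map. There is $\eta>0$ such that both remain invariant whenever $\sigma|\xi_k|_2\le\eta$ during those $2n$ steps. At each step this inequality fails with probability at most $2N\exp(-\eta^2/(2N\sigma^2))$. For small $c$ and $\sigma$, a run started at either fixed point thus lies in its own neighborhood after $\lceil\exp(c/\sigma^2)\rceil$ double periods with probability above $3/4$. The two laws are then more than $1/2$ apart. □

**Remark.** The spectral radius does not decide between the alternatives. The matrix $\begin{pmatrix}0&10\\-0.012&1.1\end{pmatrix}$ of Yildiz et al. (2012) has $\rho(W)<1$, but satisfies (b) because $w_{22}^2>1$.

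## 4. Memory bounds from the echo state property

### 4.1. A bound for the standard ESN

We use the elementary inequalities

$$|\tanh(y+z)-\tanh y|\le2\tanh(|z|/2),\qquad \tfrac34t\le\tanh t\le t-\tfrac3{16}t^3\quad(0\le t\le1). \tag{3}$$

The first follows from $\tanh(y+z)-\tanh y=2\sinh z/(\cosh(2y+z)+\cosh z)$. The lower bound on $\tanh t$ follows from concavity. The upper bound then follows by integrating $\tanh'=1-\tanh^2$.

The next lemma divides the work of contraction. Large differences are reduced by the nonlinearity. Small ones are reduced by a push $h$, which will later be hidden in the noise.

**Lemma 4.1.** *Let $\|\cdot\|$ be adapted to $W$, let $0<\varepsilon\le1/9$, and let $L$ be a set of neurons. Given $\Delta\in\mathbb R^N$, put $z=W\Delta$ and*
$$h_i=\begin{cases}-\varepsilon z_i&\text{if }i\notin L\text{ and }|z_i|\le6\sqrt\varepsilon,\\0&\text{otherwise.}\end{cases}$$
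*Then, for every $y\in\mathbb R^N$,*
$$\|\tanh(y+z+h)-\tanh y\|\le(1-\varepsilon)\|\Delta\|+\varepsilon b,\qquad b=6\sqrt\varepsilon\sum_{i\in L}d_i. \tag{4}$$

**Proof.** The $i$th coordinate of the difference is $\mu_iz_i$ with $\mu_i\in[0,1]$. Suppose $|z_i|>6\sqrt\varepsilon$. Since $(\tanh t)/t$ decreases for $t>0$, (3) at $t=3\sqrt\varepsilon$ gives $\mu_i\le1-\varepsilon$. The same bound holds where $h_i=-\varepsilon z_i$.

The difference is therefore $(1-\varepsilon)Dz$, for a diagonal $D$ with entries in $[0,1]$, plus a vector supported on $L$ with entries of modulus at most $6\varepsilon^{3/2}$. Now apply (2). □

**Theorem 4.2.** *Under condition (a) of Lemma 2.4, $W$ has the ESP for all inputs, and*
$$T(W,\sigma)\le5\cdot10^7\,N/\sigma\qquad(0<\sigma\le1).$$

The proof is in Appendix A. We have not optimized the constant. The difficulty is that the adapted norm may have no useful relation to the Euclidean norm, and the $d_i$ may span arbitrarily many orders of magnitude. We follow the distance between two runs down through these scales. Long ranges that contain no neuron are crossed in one step, and each neuron is charged $O(1/\sigma)$ steps in total.

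The singular value criterion is far more restrictive for large $N$.

**Proposition 4.3.** *If $\|W\|_2\le1$ and $0<\sigma\le1$, then $T(W,\sigma)\le2+13\sigma^{-2}\log(4N/\sigma^2)$.*

**Proof.** For a scalar $y$ and a standard Gaussian $\xi$, the probability that $|y+\sigma\xi|\ge\sigma$ exceeds $1/7$. By (3), $\mathbb E\tanh'(y+\sigma\xi)\le1-\sigma^2/13$.

Give two runs the same noise, and let $\Delta_k$ be their difference. Each coordinate of $W\Delta_{k-1}$ is multiplied by a factor in $[0,1]$ that is an average of such slopes. Hence $\mathbb E|\Delta_k|_2^2\le4Ne^{-k\sigma^2/13}$.

Gaussians with covariance $\sigma^2I$ and means differing by $z$ have total variation distance at most $|z|_2/(2\sigma)$. One more step therefore gives $\delta(k+1)\le\sigma^{-1}\sqrt N e^{-k\sigma^2/26}$. □

### 4.2. A recipe that attains the bound

For fixed $\sigma$, a delay line with large weights already has a lifetime of order $N$. To gain the factor $1/\sigma$, we let each neuron hold the bit for a while before passing it on. Errors are corrected by a hierarchy of majority votes, in the spirit of Cirel'son (1978).

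**Theorem 4.4.** *For every $N\ge1$ and $0<\sigma\le1$, there is a triangular $W$ with $\rho(|W|)<1$ and*
$$T(W,\sigma)\ge\frac{N}{24000\,\sigma}.$$

**Proof.** *One cell.* A *cell* is a neuron with self-weight $1-\sigma$. Let $\tau=\lfloor1/(500\sigma)\rfloor$. We claim that a cell started at $\pm1$, with no other input, keeps its sign for $\tau$ steps except with probability at most $1/125$.

By symmetry and monotonicity, it suffices to consider $y_k=(1-\sigma)\tanh y_{k-1}+\sigma\xi_k$ with $y_0=\sqrt\sigma$. While $0<y_k<2\sqrt\sigma$, the drift per step is at most $\sigma y_k+y_k^3/3\le5\sigma^{3/2}$ in modulus. The total drift is then at most $\sqrt\sigma/100$. By Kolmogorov's inequality, the accumulated noise reaches $\sqrt\sigma/2$ in modulus with probability at most $4\sigma\tau\le1/125$. This proves the claim, and also the theorem for $N<8$.

*The network.* For $N\ge8$, let $m$ be maximal with $8\cdot6^m\le N$. Place $2\cdot6^m$ cells in a row. For each $l=0,\dots,m$, divide the row into consecutive *$l$-blocks* of $3^l$ cells.

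Each cell feeds its own *reader* neuron with weight $M$. Each $l$-block has a *voter* neuron, which receives weight $M$ from the readers of that block. The voter sends weight $M$ to every cell of the next $l$-block, if there is one. This uses at most $7\cdot6^m$ neurons, and the others are left unconnected. The only cycles are the self-loops. So $W$ is triangular in a suitable ordering, and $\rho(|W|)=1-\sigma$.

The input acts as a clock and does not depend on the stored bit. A voter receives input $M^2$, except at the steps at which it is *released*, when it receives $0$. A cell receives input $-M$ for each voter that feeds it and was not released at the previous step. Initially the voters equal $1$ and count as unreleased.

Let $M\to\infty$ over a fixed time horizon. Almost surely, readers report the signs of their cells. Unreleased voters equal $1-o(1/M)$ and have no net effect. Releasing the voters of level $l$ for one step produces an *$l$-move*: in three steps, every $l$-block after the first is overwritten by the majority sign of its predecessor. Moves are exact in the limit.

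*The schedule.* Procedure $S_0$ waits $\tau$ steps and makes a $0$-move. Procedure $S_{l+1}$ performs $S_l$ six times and then makes an $(l+1)$-move.

By induction, $S_l$ carries a block of equal values $2\cdot6^l-3^l$ places to the right. This is a multiple of $3^l$, so six repetitions preserve the alignment of the $(l+1)$-blocks. Different blocks occupy disjoint cells during every wait, so their errors are independent. The error probabilities $p_l$ of $S_l$ thus satisfy
$$p_0\le1/125,\qquad p_{l+1}\le3(6p_l)^2,$$
and remain below $1/108$.

Start with all cells at $+1$ or all at $-1$. Procedure $S_m$ carries this sign to the last cell, with error probability below $1/4$ for a large finite $M$. It lasts at least $6^m(\tau+3)\ge(N/48)/(500\sigma)$ steps. □

### 4.3. A bound for leaky integrator ESNs

A polynomial bound holds without the curvature of tanh and for any norm. In this subsection the noise is added to the state.

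**Theorem 4.5.** *Let the maps $F_k:\mathbb R^N\to\mathbb R^N$ be nonexpansive in a common norm. Let $\Lambda\ge\sigma>0$, and suppose that $|x-x'|_2\le\Lambda+\sigma$ implies $|F_k(x)-F_k(x')|_2\le\Lambda$. Consider*
$$x_k=F_k(x_{k-1})+\sigma\xi_k$$
*from two initial states at Euclidean distance at most $\Lambda$. The laws of $x_k$ are within total variation distance $1/2$ for all $k\ge C'N\Lambda^2/\sigma^2$. The constant $C'$ is absolute, and in particular does not depend on the norm.*

The proof is in Appendix B. For the Euclidean norm, the order $\Lambda^2/\sigma^2$ appears in Altschuler and Talwar (2022). Allowing an arbitrary norm thus costs at most a factor of order $N$.

**Example 4.6.** For $F_k(x)=(1-\alpha)x+\alpha\tanh(Wx+v_k)$ with $0<\alpha\le1$, one may take $\Lambda=2\sqrt N+\sigma/\alpha$. The leaky integrator criteria of Yildiz et al. (2012, Corollaries 4.3 and 4.4) dominate all Jacobians entrywise by a nonnegative matrix of spectral radius below one. They therefore give contraction in a weighted maximum norm. Every such network forgets an initial state in $X$ within $O(N^2/\sigma^2+N/\alpha^2)$ steps.

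## 5. The echo state property for a restricted input

We return to (1). The linear bound comes from requiring the ESP for *all* inputs, and it fails for a restricted input set. We show this with a binary counter. Counters are a familiar source of long transients (e.g. Šíma & Orponen, 2003). The additional requirement here is that every analog initial state must be forgotten.

**Theorem 5.1.** *For every $n\ge3$, there is a network (1) with $N=3n$ neurons, one input $u_k\in\{0,1\}$, and weights and biases of size $O(n^3)$, with the following properties.*

(i) *For $\sigma=0$, it has the ESP with respect to this input set.*

(ii) *Let $0<\sigma\le1$. Suppose the network starts in its rest state and receives $u_0$ followed by zeros. Then the sign of one neuron at time $2^n$ reveals $u_0$ with error probability at most $e^{-n^2}$. In particular, $T(W,\sigma)>2^{N/3}$.*

**Proof.** We use the activities $(1+x)/2\in[0,1]$. Stage $j=1,\dots,n$ has three neurons $a_j,b_j,c_j$. A neuron with field $s$ is updated to $(1+\tanh(16ns+\sigma\xi))/2$, where
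$$\begin{aligned}
s(a_j)&=\tfrac12+12n\,a_j-\sum_{i<j}(2-a_i-b_i+c_i)-13n\Big(u+\sum_{i>j}c_i\Big),\\
s(b_j)&=a_j-\tfrac12-u,\\
s(c_j)&=a_j-b_j-\tfrac12-u.
\end{aligned}$$
Call stage $j$ *settled* if $(a_j,b_j,c_j)=(1,1,0)$. The rest state is the state in which all stages are settled.

*Boolean dynamics.* First replace the update by the indicator of $s>0$. On Boolean states all fields lie in $\frac12+\mathbb Z$. The input $u=1$ sends every state to zero. Under $u=0$ the rest state is fixed.

Start from zero with $u=0$, and let $t_j$ be the first time at which stages $1,\dots,j$ are all settled. Then $t_1=3$. Neuron $a_{j+1}$ first turns on at time $t_j+1$. At time $t_j+2$, neuron $c_{j+1}$ fires for one step, which clears $a_1,\dots,a_j$. At time $t_j+4$, the first $j$ stages are in the state they had at time $1$. Hence $t_{j+1}=2t_j+3$. In particular, $a_n$ stays off through time $t_{n-1}=3(2^{n-1}-1)\ge2^n$.

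*Robustness.* Put $\eta=1/(100n^2)$. If $|s|\ge1/4$ and $|\sigma\xi|\le2n$, the true update is within $e^{-4n}\le\eta$ of the indicator of $s>0$. In each field, the absolute coefficients of the activities sum to at most $13n^2$. So a state within $\eta$ of a Boolean state, in the maximum norm, is mapped to within $\eta$ of its Boolean successor. The noise bound fails somewhere during the $2^n+1$ steps with probability at most $6n(2^n+1)e^{-2n^2}\le e^{-n^2}$. This proves (ii).

*Analog initial states.* Let $\sigma=0$, and define $T_0=0$ and $T_j=2T_{j-1}+5$. Suppose that, throughout a time interval, $u=0$ and $c_i\le\eta$ for all $i>j$. We claim that stages $1,\dots,j$ are within $\eta$ of being settled from $T_j$ steps after the start of the interval until its end.

We use induction on $j$, the case $j=0$ being empty. Let the interval start at time $0$. First, $a_j\ge1/4$ at some time $k\le T_{j-1}+2$. Indeed, as long as $a_j<1/4$, we have $c_j\le\eta$ one step later. If this lasts through time $T_{j-1}+1$, the lower stages are then within $\eta$ of being settled, by induction. So $s(a_j)\ge1/2-13n^2\eta\ge1/4$, and $a_j$ turns on at the next step.

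Second, $a_j\ge1/4$ implies $s(a_j)\ge1/4$, whatever the lower stages do. Thus $a_j\ge1-\eta$ from time $k+1$, then $b_j\ge1-\eta$ from time $k+2$, and $c_j\le\eta$ from time $k+3$. Applying the induction hypothesis from time $k+3$ proves the claim.

Now take two runs with the same input. If $u=1$ occurs in the first $T_n$ steps, it makes all fields at most $-1/2$, so both runs come within $\eta$ of zero. Otherwise both come within $\eta$ of the rest state, by the claim for $j=n$. From then on they follow the same Boolean trajectory to within $\eta$. Near Boolean states, the update has Lipschitz constant at most $13n^2\cdot32ne^{-8n}<1/2$ in the maximum norm. The runs therefore converge to each other uniformly over inputs and initial states, which implies (i). □

## 6. Discussion

Yildiz et al. (2012) proposed both a better input-independent criterion and a move to input-dependent notions of the ESP. Our results measure what each step gains in memory. At a fixed noise level $0<\sigma\le1$, the number of neurons needed in (1) for a lifetime of $T$ steps is as follows.

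| Requirement | Neurons needed |
|---|---|
| Largest singular value at most one | $e^{\Omega(T)}$ |
| $\rho(\lvert W\rvert)<1$, or diagonal Schur stability | $\Theta(T)$ |
| ESP for all inputs | $\Theta(T)$ |
| ESP for a binary input | $O(\log T)$ |

These results have limits. The upper bounds need noise at every neuron. The lifetime is the longest over all inputs, and a particular task may allow much less. The inputs in Theorems 3.2 and 4.4 address neurons individually, so they may be unavailable through a prescribed $W^{in}$. We do not claim that Theorem 4.5 is sharp.

For standard tanh networks with noise, the conclusions are:

- A matrix that lacks the ESP for some input, by whatever mechanism, can be driven as a latch.
- For a fixed matrix and $\sigma\to0$, the lifetime is either $O(1/\sigma)$ or at least $\exp(c/\sigma^2)$. No intermediate growth occurs.
- The longest lifetime compatible with the ESP for all inputs has order $N/\sigma$, and the simple condition $\rho(|W|)<1$ already permits it.
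- Longer memory requires an ESP that depends on the input, and the gain can be exponential in $N$.

## Appendix A. Proof of Theorem 4.2

### A.1. The echo state property

Take two left-infinite noise-free solutions with the same input, and let $\Delta_k$ be their difference. Order the strongly connected components of the graph of $W$ so that each receives connections only from itself and earlier components. Each diagonal block inherits condition (a) by restricting the norm. Once the earlier components agree at all times, they act as a common input. By induction we may therefore assume that $W$ is strongly connected.

For $1<\lambda\le2$, normalize the norm adapted to $W/\lambda$ by $\max_id_i=1$. By (2), $|w_{ij}|d_i\le\lambda d_j$. Strong connectivity then bounds all $d_i$ below, uniformly in $\lambda$. By (2) and the Arzelà–Ascoli theorem, these norms converge along a sequence $\lambda\downarrow1$ to a norm adapted to $W$.

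Apply Lemma 4.1 with $L$ the set of all neurons, so that $h=0$. Iterating (4) from the remote past gives $\|\Delta_k\|\le6\sqrt\varepsilon\sum_id_i$ for all $k\le0$. Letting $\varepsilon\to0$ gives $\Delta_k=0$.

### A.2. A coupling lemma

Suppose the noise terms of two runs differ by $h_k$ at step $k$. In a norm adapted to $W$, the difference of the runs satisfies

$$\|\Delta_k\|\le\|\Delta_{k-1}\|+\|h_k\|. \tag{5}$$

This subsection uses only (5).

Fix the input and two states at distance $r>0$. A *steering of length $\tau$* consists of measurable functions $h_k=h_k(\xi_1,\dots,\xi_{k-1})$, $1\le k\le\tau$, such that for every $\xi$,

$$\sum_k|h_k|_2^2\le\sigma^2,\qquad\sum_k\|h_k\|\le2r. \tag{6}$$

It *reaches* $r'$ if the runs with noise terms $\sigma\xi_k$ and $\sigma\xi_k+h_k$ always end at distance at most $r'$.

Hiding such shifts in the noise is the idea behind the bounds of Feldman et al. (2018). To control the runs when hiding fails, we apply the refined basic coupling of Luo and Wang (2019) to whole noise paths.

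**Lemma A.1.** *Partition the possible positive distances into countably many intervals $I$. Suppose that, at any starting time, every pair with distance in $I$ has a steering of length $\tau_I$ that reaches $(\inf I)/16$ and depends measurably on the pair. Then the laws of the two runs are within total variation distance $1/2$ from time $11\sum_I\tau_I$ onward.*

**Proof.** We first couple one phase of $\tau=\tau_I$ steps. The map $\Phi(\xi)=\xi+h(\xi)/\sigma$ is a triangular shear of $\mathbb R^{N\tau}$. It is therefore bijective and preserves Lebesgue measure.

Let $\gamma$ be the standard Gaussian density. Since $h_k$ depends only on earlier noise, $\mathbb E\langle\xi,h\rangle=0$. The relative entropy of $\gamma$ with respect to $\gamma\circ\Phi$ is thus $\mathbb E\sum_k|h_k|_2^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, the function
$$q=\tfrac12\min(\gamma,\gamma\circ\Phi)$$
has integral $p\ge1/4$.

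Give the two runs the noise pair $(\xi,\Phi\xi)$ with mass $q(\xi)\,d\xi$, and the pair $(\Phi\xi,\xi)$ with the same mass. Both marginals of these two parts together have density $q+q\circ\Phi^{-1}\le\gamma$. Assign the remaining mass to identical noises. Each run now has standard Gaussian noise.

The final distance is at most $(\inf I)/16\le r/16$ in the first part, which we call a success. By (5) and (6), it is at most $3r$ in the second part and at most $r$ in the remainder.

Repeat such phases until the runs meet, and use identical noise afterwards. Each run has the correct law, because its noise in each phase is standard Gaussian conditionally on the joint past. Let $r_0,r_1,\dots$ be the distances between phases. Since $1/4+\sqrt3<2$, the sequence $\sqrt{r_j}$ is a nonnegative supermartingale.

By the maximal inequality, after a success from $I$ the distance returns to $I$ with probability at most $1/4$. If $\inf I=0$, a success means that the runs have met. So each phase started in $I$ is the last such phase with conditional probability at least $3/16$. The expected total duration of all phases is therefore at most $\frac{16}3\sum_I\tau_I$. Markov's inequality completes the proof. □

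### A.3. Construction of the steerings

Assume first that some norm is adapted to $W$ itself. For each scale $R=2^j$, $j\in\mathbb Z$, define
$$t_i=t_i(R)=\frac{\sqrt\sigma\,d_i}{R},\qquad m=m(R)=\sum_i\min\big(t_i^{1/2},t_i^{-1/2}\big).$$
The quantity $m(R)$ is a smoothed count of the neurons at scale $R$. Summing two geometric series for each neuron gives

$$\sum_Rm(R)\le\frac{2N}{1-2^{-1/2}}\le7N. \tag{7}$$

If $\|z\|\le R$, then (2) gives $z_i^2\le\sigma/t_i^2$. Hence

$$\sum_{t_i>1}z_i^2\le\sigma m. \tag{8}$$

Call $R$ *crowded* if $m(R)\ge\sigma/8$, and *sparse* otherwise. By (7), at most $56N/\sigma$ scales are crowded.

*Crowded scales.* Let $I=(R/2,R]$ and $r\in I$. Put
$$\varepsilon=\frac{\sigma}{10^5m},\qquad\theta=\min(1,1/m),\qquad L=\{i:t_i\le\theta\},\qquad\tau_I=\lceil5/\varepsilon\rceil\le6/\varepsilon.$$
Then $\varepsilon\le1/9$. At step $k$, use the push of Lemma 4.1 with $\Delta=\Delta_{k-1}$. Since $\sum_{i\in L}t_i\le\sqrt\theta\,m$, the constant in (4) satisfies
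$$b=6R\sqrt{\varepsilon/\sigma}\sum_{i\in L}t_i\le6R\sqrt{\theta m/10^5}\le R/50.$$
By (4), $\|\Delta_k\|\le R$ and $\|\Delta_k\|\le(1-\varepsilon)^kr+b$ throughout. The final distance is at most
$$(e^{-5}+1/50)R\le R/32=(\inf I)/16.$$

It remains to check (6). From $\|h_k\|\le\varepsilon\|\Delta_{k-1}\|$ we get $\sum_k\|h_k\|\le r+6b\le2r$.

There are at most $m^2$ indices with $\theta<t_i\le1$. Indeed, there are none if $m\le1$, and otherwise each contributes at least $m^{-1/2}$ to $m$. At these indices the push has modulus at most $6\varepsilon^{3/2}$. Using (8) for the indices with $t_i>1$, we obtain
$$\sum_k|h_k|_2^2\le\tau_I\varepsilon^2(36\varepsilon m^2+\sigma m)\le216(\varepsilon m)^2+6\sigma\varepsilon m\le\sigma^2.$$

*Sparse scales.* For each maximal sequence of consecutive sparse scales, let $I$ be the union of their intervals $(R/2,R]$. There are at most $56N/\sigma+1$ such sequences. At a sparse scale, every $t_i$ is below $1/64$ or above $64$. The set $L=\{i:t_i<1\}$ is therefore constant along the sequence.

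Take $\tau_I=1$. With $z=W\Delta_0$, let the push $h$ equal $-z$ outside $L$ and zero on $L$. Then $\|h\|\le r$. Applying (8) at the scale with $R/2<r\le R$ gives $|h|_2^2\le\sigma^2$.

The new difference is supported on $L$, and its entries have modulus at most $2$. For *every* scale $R$ in the sequence, its norm is therefore at most
$$2\sum_{i\in L}d_i=\frac{2R}{\sqrt\sigma}\sum_{i\in L}t_i(R)\le\frac{2R\,m(R)^2}{\sqrt\sigma}\le\frac R{32}.$$
So this steering reaches $(\inf I)/16$.

*Conclusion.* By (7),
$$\sum_I\tau_I\le\frac{6\cdot10^5\cdot7N}{\sigma}+\frac{56N}{\sigma}+1.$$
Lemma A.1 gives $\delta(k)\le1/2$ at $k=\lfloor5\cdot10^7N/\sigma\rfloor$.

Under condition (a), apply this to $W/\lambda$ and let $\lambda\downarrow1$. For fixed input and initial states, the laws at time $k$ converge weakly to those for $W$. Total variation distance is lower semicontinuous under weak convergence, so the bound holds for $W$. □

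## Appendix B. Proof of Theorem 4.5

Inequality (5) holds in the given norm. In the coupling of Lemma A.1, the noise terms differ by at most $\sigma$ in Euclidean norm at each step. The runs therefore stay within Euclidean distance $\Lambda+\sigma$, and we need steerings only for such pairs.

*The intervals.* Let $R_0=\max\{\|z\|:|z|_2\le2\Lambda\}$. Let $E(R,b)$ be the largest Euclidean distance from a point of $\{z:\|z\|\le R,\ |z|_2\le\Lambda\}$ to the ball $\{g:\|g\|\le b\}$. Given $R_j>0$, we distinguish two cases.

1. If $E(R_j,R_j/50)>\sigma$, put $b_j=R_j/50$.
2. Otherwise, let $b_j$ be the least $b\ge0$ with $E(R_j,b)\le\sigma$.

Set $R_{j+1}=25b_j\le R_j/2$, $I_j=(R_{j+1},R_j]$ and $E_j=E(R_j,b_j)$. The construction ends with some $b_J=0$, because $E(R,0)\le\sigma$ for small $R$. By continuity, $E_j\ge\sigma$ for $j<J$.

*The steerings.* Let $r\in I_j$, so that $r>25b_j$. At each step, write $F_k(x_{k-1}')-F_k(x_{k-1})=g+w$, where $g$ is the Euclidean projection onto the ball $\{\|g\|\le b_j\}$. As long as $\|\Delta_{k-1}\|\le R_j$, we have $|w|_2\le E_j$ and $\|w\|\le\|\Delta_{k-1}\|+b_j$.

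In case 2, the single push $h=-w$ satisfies (6) and reaches $b_j\le R_{j+1}/16$.

In case 1, put $\varepsilon=\sigma^2/(6E_j^2)$ and use $h=-\varepsilon w$ for $\lceil5/\varepsilon\rceil\le6/\varepsilon$ steps. Then $\|\Delta_k\|\le(1-\varepsilon)\|\Delta_{k-1}\|+\varepsilon b_j$. As in A.3, the distance stays at most $R_j$ and ends at most $R_j/32=R_{j+1}/16$. The two sums in (6) are at most $6\varepsilon E_j^2=\sigma^2$ and $r+12b_j\le2r$.

The total length of the steerings is thus at most $1+36S/\sigma^2$, where $S=\sum_{j<J}E_j^2$.

*The bound on $S$.* For $j<J$, choose a point attaining $E_j$ and decompose it as $g_j+w_j$ in the same way. Then $|g_j|_2\le\Lambda$ and $|w_j|_2=E_j\le\Lambda$. The projection property gives
$$\langle w_j,y\rangle\le\langle w_j,g_j\rangle\le E_j\Lambda\qquad\text{whenever }\|y\|\le b_j.$$
For $i>j$ we have $\|w_i\|\le2R_i\le100\cdot2^{j-i}b_j$. Therefore
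$$|\langle w_j,w_i\rangle|\le100\cdot2^{j-i}E_j\Lambda.$$
The Gram matrix of the $w_j$ has trace $S$ and rank at most $N$. Hence
$$S^2\le N\sum_{i,j}\langle w_i,w_j\rangle^2\le N\Lambda^2S\Big(1+\frac{2\cdot10^4}{3}\Big).$$
So $S\le7000N\Lambda^2$, and Lemma A.1 proves the theorem. □
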